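# Pricing and Timing Technology Upgrades When Switching Costs Are Private

Claude

*Autonomous unpublished manuscript*

## Abstract

A subscription provider that releases improved versions of its service rarely knows how costly migration is for a given customer. We study the upgrade model of Kash, Key and Zoumpoulis (2023) with forward-looking customers who privately know both their valuation and their switching cost. Pricing becomes a two-dimensional screening problem. We assume that the provider can commit and observes arrival dates, that the two parameters are independent with log-concave densities, and that the virtual valuation is concave.

We first construct a menu of Myerson list prices and upgrade rebates, with all rebates read off a single curve. When switching costs are not too dispersed (for uniform valuations, within a factor of two), the menu is exactly optimal among all mechanisms, including randomized ones. This holds for every introduction schedule, even if customers can skip versions. With arbitrary dispersion and bounded introduction intervals, it loses only $O(1/t)$ on the cohort arriving at time $t$, whose revenue is of order $t$.

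We then show that, without skipping or discounting, periodic introductions with these prices maximize long-run average profit, net of trend, over all schedules and all mechanisms. This result needs no bound on dispersion.

## 1 Introduction

Moving to a new version of a cloud service can take one customer an afternoon and another several months. The difference depends on what each has built on the old version, which the provider usually cannot see. An upgrade discount therefore serves a mixed audience. Some customers hesitate because they care little about quality, and others because migration is expensive.

Kash, Key and Zoumpoulis (2023), henceforth KKZ, ask how a provider should price and time its upgrades. They compute the best prices that depend on a customer's number of past upgrades, and give optimality guarantees for periodic introductions. Their customers are myopic, cannot skip versions, and share one known switching cost. The form of the prices is assumed.

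This leaves a basic question: are upgrade discounts the right instrument when switching costs are hidden? The provider could instead sell old versions cheaply, delay access, or allocate upgrades by lottery. With two dimensions of private information such devices often raise revenue, and exact solutions are scarce. We show that for a broad class of distributions these devices add nothing when switching costs are not too dispersed, and otherwise only an amount that vanishes as the technology matures.

We assume independent log-concave densities and a concave virtual valuation. This covers the uniform, normal, exponential, beta and gamma valuations listed by KKZ. The provider commits to its policy and observes when each customer arrives (Section 3).

Our first result concerns pricing (Section 4). We give an explicit upper bound on the revenue of every mechanism, for every schedule and any rules on which upgrades are allowed. List prices with rebates attain the bound whenever no rebate exceeds the lowest switching cost. Otherwise, with bounded introduction intervals, they miss it by $O(1/t)$ for the cohort arriving at $t$. The rebate curve depends only on the type distribution.

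Our second result concerns timing (Section 5). When customers cannot skip versions and payoffs are undiscounted, a periodic schedule with these prices is optimal in the long run among all schedules and mechanisms. Section 6 discusses the assumptions.

## 2 Literature Review and Contribution

### 2.1 Product upgrades

KKZ is our starting point. Fudenberg and Tirole (1998) study upgrade discounts for durable goods, and Lobel et al. (2016) study launches to forward-looking consumers. Bergemann et al. (2021) give conditions under which nested bundles are optimal for an additive buyer. Yang (2026) gives conditions under which a frontier of separately priced upgrades is optimal among stochastic mechanisms, when types can be ordered. Here two customers can be ranked one way for a large upgrade and the opposite way for a small one.

### 2.2 Multidimensional screening

Pricing each increment of a product line separately is the demand-profile method of Wilson (1993). With multidimensional types it requires that the resulting indifference lines not cross. Laffont, Maskin and Rochet (1987) solve an example with two-dimensional types and a one-dimensional product. Abdul Halim and Pass (2025) give conditions for noncrossing in terms of the curvature of costs and bounds on the density. Chade et al. (2026) give conditions under which the method is exact or approximate. These works take a one-dimensional product line as given, whereas we must also rule out lotteries and inefficient products.

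Our proof uses the integration by parts of McAfee and McMillan (1988) and Rochet and Choné (1998). It belongs to the duality approach of Daskalakis, Deckelbaum and Tzamos (2017). The idea of building virtual values along paths in type space is from Haghpanah and Hartline (2014). Pavlov (2011) confines optimal allocations to the boundary of the feasible set under the McAfee–McMillan condition. That condition is $h\le0$ in the notation of Appendix D, and it fails for log-concave densities with unbounded support.

### 2.3 Our contribution

The new ingredients are two inequalities. The first shows that separately optimized indifference lines never cross (Lemma 3). The second shows that these lines carry nonnegative dual weights (Lemma 4). Together they give one optimality certificate that serves every set of feasible upgrade plans.

## 3 A Model of Technology Upgrades with Private Switching Costs

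Time is discrete. The provider introduces technology classes at times $1\le s_1<s_2<\cdots$, at cost $C>0$ each. Class $j$ has quality $s_j$, and capacity is unlimited. A unit mass of customers arrives each period and stays for $d\ge2$ periods. A customer who does not subscribe on arrival leaves.

Each customer privately knows her type $(\theta,c)$. She gains $\theta s_j$ per period from class $j$ and bears cost $c$ whenever she changes class. The valuation $\theta$ has density $f$ and c.d.f. $F$, with support from $0$ to $\zeta\le\infty$. The switching cost has density $g$, with support from $c_{\min}\ge0$ to $c_{\max}\le\infty$. All parties are risk neutral and have discount factor $\delta\in(0,1]$.

Fix the schedule and a cohort $t\ge s_1$. A *plan* specifies an available quality $q_k$ for each period $t+k$ of the customer's life. We summarize it by

$$
Q=\sum_{k=0}^{d-1}\delta^kq_k,\qquad K=\sum_{k=1}^{d-1}\delta^k\mathbf 1\{q_k\ne q_{k-1}\}.
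$$

A customer whose discounted payments total $P$ has utility $\theta Q-cK-P$.

Let $\mathcal A$ be the set of pairs $(Q,K)$ of allowed plans, together with $(0,0)$ for opting out. The pricing results use only that $\mathcal A$ is a finite subset of $[0,\infty)^2$ containing $(0,0)$ and some $(Q,0)$ with $Q>0$. Write $Q_0$ for the largest such $Q$. In particular, plans may skip versions, delay upgrades, or use old classes.

The provider observes arrival dates and commits to its policy, so each cohort can be priced separately. A *mechanism* is a menu of triples $(Q,K,P)$ with $(Q,K)\in\operatorname{conv}\mathcal A$, including $(0,0,0)$, together with a measurable optimal choice for each type. Its revenue is $\mathbb E[P]$. This covers dynamic and randomized schemes, since each customer strategy in such a scheme yields a triple of expected values.

## 4 Optimal Pricing Policy

We first reduce revenue to a virtual surplus. We then price one upgrade in isolation and show that the isolated solutions fit together. Proofs appear in the appendices.

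### 4.1 Preliminaries

Define the inverse hazard rate and the virtual valuation by

$$
m(\theta)=\frac{1-F(\theta)}{f(\theta)},\qquad v(\theta)=\theta-m(\theta).
$$

For log-concave $f$, the function $m$ is non-increasing (Bagnoli and Bergstrom, 2005). The Myerson price $p^*\in(0,\zeta)$ is then the unique solution of $m(p^*)=p^*$. Put $R_0=p^*(1-F(p^*))$.

**Assumption 1.** The variables $\theta$ and $c$ are independent, $f$ and $g$ are log-concave, and $v$ is concave on $[p^*,\zeta)$.

We maintain this assumption except in Example 2. Appendix G verifies concavity for the standard families. Derivatives at kinks are right derivatives.

### 4.2 The optimization problem

For a mechanism, let $u(\theta,c)$ be the supremum of $\theta Q-cK-P$ over its menu. This is a convex Lipschitz function on $[0,\infty)^2$. Define

$$
V(u)=\mathbb E\big[(v(\theta)u_\theta+c\,u_c)\,\mathbf 1\{\theta\ge p^*\}\big].
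$$

**Lemma 1.** *Every mechanism satisfies*

$$
\mathbb E[P]=V(u)+\mathbb E\big[(v(\theta)Q-cK)\mathbf 1\{\theta<p^*\}\big]-\mathbb E[u(0,c)]\le V(u). \tag{1}
$$

Consider an upgrade that adds $\eta$ units of lifetime quality per switch. Maximizing the integrand of $V$ pointwise would assign it when $c\le\eta v(\theta)$. This is generally not incentive compatible. At list price $p^*$ per unit of quality and rebate $r$, a subscriber takes it when $c\le r+\eta(\theta-p^*)$. We therefore define

$$
W(\eta,r)=\mathbb E\big[(\eta v(\theta)-c)\,\mathbf 1\{\theta\ge p^*,\ c\le r+\eta(\theta-p^*)\}\big],\qquad W(\eta)=\sup_rW(\eta,r).
$$

The indifferent customers lie on the ray

$$
(\theta,c)=(p^*+y,\ r+\eta y),\qquad y\ge0. \tag{2}
$$

Let $\mathbb E_{r,\eta}$ denote expectation over $y$ with density proportional to $\varphi(y)=f(p^*+y)g(r+\eta y)$, whenever $\int\varphi>0$. Put $\eta_{\min}=c_{\min}/\zeta$, which is zero if $\zeta=\infty$.

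**Lemma 2.** *If $0<\eta\le\eta_{\min}$, then $W(\eta)=0$. If $\eta>\eta_{\min}$, then $W(\eta,\cdot)$ has a unique maximizer $r(\eta)$, which is the unique solution of*

$$
r=\eta\,\big(p^*-\mathbb E_{r,\eta}[m(\theta)]\big). \tag{3}
$$

*It satisfies $0\le r(\eta)\le\eta p^*$. If $c_{\max}<\infty$, then also $r(\eta)\le(1-1/v'(p^*))\,c_{\max}$.*

Thus the net price per unit of added quality is the average inverse hazard rate of the indifferent customers.

### 4.3 A virtual valuation for two-dimensional types

Call the densities *tame* if $\log f$ is finite and Lipschitz on $[p^*,\infty)$ and $\log g$ is finite and Lipschitz on $[0,\infty)$. We prove the two key properties for tame densities. Theorem 1 removes this restriction by approximation.

**Lemma 3.** *For tame densities, $r(\eta)$ is continuously differentiable and non-decreasing on $(0,\infty)$.*

Consequently, every type with $\theta>p^*$ and $c>0$ lies on exactly one of the rays (2) with $r=r(\eta)$.

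**Lemma 4.** *For tame densities, there is a function $\Lambda\ge0$, depending only on $f$ and $g$, such that every Lipschitz $u$ satisfies*

$$
V(u)=\int_0^\infty\!\!\int_0^\infty\Lambda(\eta,y)\,\frac{\partial}{\partial y}\Big[u\big(p^*+y,\ r(\eta)+\eta y\big)\Big]\,dy\,d\eta. \tag{4}
$$

For a mechanism, the derivative in (4) is $Q-\eta K$. The provider thus wants every customer on ray $\eta$ to receive a plan maximizing $Q-\eta K$. The index $\eta$ does for two-dimensional types what the virtual valuation of Myerson (1981) does for one-dimensional types.

### 4.4 The rebate menu

View $Q$ as a function of $K$ and take the least concave majorant of $\mathcal A$. The vertices $(Q_0,0),(Q_1,K_1),\ldots,(Q_N,K_N)$ of its increasing part are the *efficient plans*. With $K_0=0$, put

$$
\Delta_i=K_i-K_{i-1},\qquad \eta_i=\frac{Q_i-Q_{i-1}}{\Delta_i},\qquad\text{so that }\eta_1>\cdots>\eta_N>0.
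$$

Let $n$ be the number of slopes exceeding $\eta_{\min}$. Besides opting out, the *rebate menu* offers each plan $i\in\{0,\ldots,n\}$ at price

$$
P_i=p^*Q_i-B_i,\qquad B_i=\sum_{k=1}^i\Delta_k\,r(\eta_k).
$$

**Theorem 1.** *Under Assumption 1, $r(\eta)$ is non-decreasing on $(\eta_{\min},\infty)$, and the following hold for every $\mathcal A$.*

*(i) No mechanism earns more than*

$$
\overline R(\mathcal A)=Q_0R_0+\sum_{i=1}^N\Delta_iW(\eta_i).
$$

*(ii) If $r(\eta_i)\le c_{\min}$ for all $1\le i\le n$, the rebate menu earns exactly $\overline R(\mathcal A)$ and is optimal. This condition holds for every $\mathcal A$ if $F$ is exponential, or if $c_{\max}<\infty$ and*

$$
c_{\min}\ge\Big(1-\frac1{v'(p^*)}\Big)c_{\max}.
$$

*(iii) In all cases the rebate menu earns at least $\overline R(\mathcal A)-\kappa B_n^2/Q_0$, where $\kappa<\infty$ depends only on $F$, and $B_n\le p^*(Q_n-Q_0)$.*

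If introductions continue at intervals of at most $L$ and customers may keep the newest class, then $Q_0\ge t-L$ and $Q_n-Q_0\le d(d+L)$. The loss in (iii) is then $O(1/t)$, a fraction $O(1/t^2)$ of the cohort's revenue.

When $\delta=1$, $K$ counts upgrades. Within a cohort, the total rebate is then a concave function of the number of upgrades alone. This supports the use of upgrade experience in KKZ, although our rebates also depend on the arrival date.

The menu is also easy to compute when $\delta=1$, even with skipping. A dynamic program over period, current class and number of switches finds the efficient plans in time polynomial in $d$. Each rebate is then the root of the monotone scalar equation (3).

### 4.5 Examples

**Example 1.** Let $\theta$ be uniform on $[0,1]$. Then $v'=2$, so the menu is exactly optimal for every log-concave $g$ with $c_{\max}\le2c_{\min}$.

If instead $c$ is uniform on $[0,\bar c]$, equation (3) gives

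$$
r(\eta)=\min\{\eta/4,\ \bar c/3\}.
$$

For $\eta\le4\bar c/3$, integration gives $W(\eta)=5\eta^2/(64\bar c)$ and $W(\eta,0)=\eta^2/(16\bar c)$. In the limit of large $Q_0$, rebates raise the revenue from such an upgrade by 25% over Myerson prices alone.

The next example shows that some shape restriction on $g$ is needed.

**Example 2.** Let $\theta$ be uniform on $[0,1]$, and let $c$ equal $w$ or $3w$ with equal probability, where $w=1/10$. Take $\mathcal A=\{(0,0),(Q_0,0),(Q_0+1,1)\}$ and write $y=\theta-1/2$.

If customers with cost $c$ upgrade when $y\ge y_c$, their virtual surplus falls short of its pointwise maximum by $(y_c-c/2)^2$. A common rebate gives either $y_w=0$ or $y_{3w}\ge2w$. Its average shortfall is therefore at least $w^2/8$.

Now offer the upgrade with rebate $3w/2$. Also offer, with rebate $9w/8$, a lottery that gives the upgrade with probability $3/8$, no service with probability $3/(8Q_0)$, and the basic plan otherwise. It has $(Q,K)=(Q_0,3/8)$.

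High-cost customers gain nothing from the lottery and decline it, so their shortfall is zero. Low-cost customers prefer it to the upgrade when $y<w/4$. The average shortfall is

$$
\tfrac12\big[(w/4)^2+(3w/8)(w/4)\big]=5w^2/64<w^2/8.
$$

Types below $p^*$ contribute $O(1/Q_0)$ to (1), so for large $Q_0$ this mechanism violates (i). The strict inequality survives a slightly smaller lottery rebate and a slight smoothing of the atoms.

## 5 Optimal Introduction Times

We now optimize the schedule and the mechanisms jointly. In this section $\delta=1$, and we use the upgrade restriction of KKZ.

**Assumption 2.** A subscriber either keeps one class throughout, or starts with the newest class, adopts some number of consecutive introductions at their launch dates, and then stops upgrading.

Let $\mathrm{Rev}_t$ be the revenue from cohort $t$. Since quality grows linearly, we subtract a trend that does not depend on the policy:

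$$
\Pi_H=\sum_{t=s_1}^H\big(\mathrm{Rev}_t-dR_0t\big)-C\,\#\{j:s_j\le H\}.
$$

For positive integers $z$, define

$$
G(z)=\frac1z\Big(\sum_{\ell=1}^{d-1}W(z\ell)-C\Big)-\frac{dR_0(z-1)}2.
$$

Because $0\le W(\eta)\le\eta R_0$, we have $G(z)\to-\infty$, so $G$ has a maximizer $T^*$.

**Theorem 2.** *Under Assumptions 1 and 2 with $\delta=1$, every schedule and every choice of mechanisms satisfy*

$$
\limsup_{H\to\infty}\Pi_H/H\le G(T^*).
$$

*The following policy has $\Pi_H/H\to G(T^*)$. Introduce every $T^*$ periods and charge $p^*s_j$ per period for class $j$. Offer an upgrade to an eligible customer with $\ell$ periods left if $T^*\ell>\eta_{\min}$, with a one-time rebate $r(T^*\ell)$.*

The optimal rebate thus grows, weakly, with the time the customer has left.

## 6 Discussion

Under Assumption 1, one rebate curve serves every schedule, lifetime and discount factor. It is exactly optimal under the condition of Theorem 1(ii), and within the bound of Theorem 1(iii) otherwise.

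### 6.1 Discussion of modelling assumptions

Since $\mathcal A$ is arbitrary, Theorem 1 also covers nonlinear quality growth and switching costs equal to $c$ times a known function of the technology gap. Downtime costs proportional to $\theta$ can be deducted from $Q$, provided $Q$ stays nonnegative. This allows one natural form of correlation between valuations and total switching costs.

We have not proved exact optimality at a fixed date when some rebate exceeds $c_{\min}$. In that case a thin set of customers with $\theta<p^*$ may subscribe to collect rebates, which causes the error in (iii). Theorem 2 makes no claim about timing with skipping or discounting. General correlation, hidden arrival dates and limited commitment are outside our model.

## References

Abdul Halim, O. and B. Pass (2025), "Multi-to one-dimensional screening and semi-discrete optimal transport." arXiv:2506.21740.

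Bagnoli, M. and T. Bergstrom (2005), "Log-concave probability and its applications." *Economic Theory*, 26.

Bergemann, D., A. Bonatti, A. Haupt and A. Smolin (2021), "The optimality of upgrade pricing." *Web and Internet Economics*.

Chade, H., V. Marone, A. Starc and J. Swinkels (2026), "Multidimensional screening for quality with an application to health insurance." Cowles Foundation Discussion Paper 2541.

Daskalakis, C., A. Deckelbaum and C. Tzamos (2017), "Strong duality for a multiple-good monopolist." *Econometrica*, 85.

Fudenberg, D. and J. Tirole (1998), "Upgrades, tradeins, and buybacks." *RAND Journal of Economics*, 29.

Haghpanah, N. and J. Hartline (2014), "Multi-dimensional virtual values and second-degree price discrimination." arXiv:1404.1341.

Kash, I. A., P. B. Key and S. I. Zoumpoulis (2023), "Optimal pricing and introduction timing of technology upgrades in subscription-based services." *Operations Research*, 71.

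Laffont, J.-J., E. Maskin and J.-C. Rochet (1987), "Optimal nonlinear pricing with two-dimensional characteristics." In *Information, Incentives, and Economic Mechanisms*.

Lobel, I., J. Patel, G. Vulcano and J. Zhang (2016), "Optimizing product launches in the presence of strategic consumers." *Management Science*, 62.

McAfee, R. P. and J. McMillan (1988), "Multidimensional incentive compatibility and mechanism design." *Journal of Economic Theory*, 46.

Myerson, R. B. (1981), "Optimal auction design." *Mathematics of Operations Research*, 6.

Pavlov, G. (2011), "A property of solutions to linear monopoly problems." *B.E. Journal of Theoretical Economics*, 11.

Rochet, J.-C. and P. Choné (1998), "Ironing, sweeping, and multidimensional screening." *Econometrica*, 66.

Wilson, R. (1993), *Nonlinear Pricing*. Oxford University Press.

Yang, F. (2026), "Screening frontiers." arXiv:2602.20087.

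## A Proof of Lemma 1

The chosen $(Q,-K)$ is a subgradient of $u$, so it equals $\nabla u$ for almost every type. For fixed $c$ we have $u(\theta,c)=u(0,c)+\int_0^\theta Q(x,c)\,dx$. Independence and Fubini's theorem give $\mathbb E[u]=\mathbb E[u(0,c)]+\mathbb E[m(\theta)Q]$.

Substituting into $P=\theta Q-cK-u$ proves the equality. The inequality follows from $u\ge0$, $Q,K\ge0$, and $v<0$ below $p^*$. ∎

## B Proof of Lemma 2

From now on we write $p=p^*$. Recall that log-concave densities are bounded and have exponentially decaying tails.

If $\eta\le\eta_{\min}$, then $\eta v-c\le\eta\zeta-c_{\min}\le0$. Since $W(\eta,r)=0$ for very negative $r$, we get $W(\eta)=0$.

Let $\eta>\eta_{\min}$. On the ray (2), $\eta v-c=\eta(p-m)-r$. By Fubini's theorem, $W(\eta,r)=\int_{-\infty}^rD(x,\eta)\,dx$, where

$$
D(r,\eta)=\int_0^\infty(\eta v-c)\varphi\,dy=\Phi(r)Z(r),\qquad \Phi=\int_0^\infty\varphi,\qquad Z=\eta(p-\mathbb E_{r,\eta}[m])-r. \tag{5}
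$$

Here $\Phi>0$ exactly on $I=(c_{\min}-\eta(\zeta-p),\ c_{\max})$, and $D=0$ elsewhere. The function $Z$ is continuous on $I$, because the integrals defining it are convolutions of bounded and integrable functions.

For $r<r'$ and $y<y'$, log-concavity gives

$$
g(r'+\eta y')g(r+\eta y)\le g(r'+\eta y)g(r+\eta y').
$$

Raising $r$ therefore lowers $y$ in the likelihood ratio order and weakly raises $\mathbb E_{r,\eta}[m]$. Hence $Z$ is strictly decreasing.

We check the signs of $Z$ at the ends of $I$.

- *Right end.* If $c_{\max}=\infty$, then $Z\le\eta p-r<0$ eventually. Otherwise $y$ concentrates at $0$, and $Z\to-c_{\max}<0$.
- *Left end.* If $\zeta=\infty$, then $Z\ge-r>0$ for negative $r$. Otherwise $\theta$ concentrates at $\zeta$, where $m\to0$, and $Z\to\eta\zeta-c_{\min}>0$.

Thus $Z$ has one zero, which is the unique maximizer. Since $0\le m\le p$ on the ray, $0\le r(\eta)\le\eta p$.

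Finally, convexity of $m$ gives $p-m(p+y)\le(v'(p)-1)y$, and $\eta y\le c_{\max}-r$ on the support of $\varphi$. Equation (3) yields $r\le(v'(p)-1)(c_{\max}-r)$, which is the last claim. ∎

## C Proof of Lemma 3

Put $a=-f'/f$ and $b=-g'/g$. For tame densities these are bounded, non-decreasing and eventually positive on $[p,\infty)$ and $[0,\infty)$, respectively. Since $m'=am-1$ and $m$ is convex and non-increasing,

$$
am\text{ is non-decreasing and }am\le1. \tag{6}
$$

To differentiate at $r=0$, extend $\log g$ to the negative axis with slope $-b(0)$. The extension is concave, so $Z$ remains strictly decreasing, with the same zero. The function $D$ is continuously differentiable by dominated convergence, because $b$ is bounded and has countably many jumps.

Fix $\eta$ and set $r=r(\eta)$. Evaluate all functions along the ray, write $\mathbb E$ for $\mathbb E_{r,\eta}$, and put

$$
\pi=p-r/\eta=\mathbb E[m]>0,\qquad \lambda=a+\eta b=-\varphi'/\varphi.
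$$

Then $\eta v-c=\eta(\pi-m)$. We use Chebyshev's inequality, that two non-decreasing functions of one variable have nonnegative covariance. Differentiating (5) gives

$$
D_r/\Phi=-1+\eta\operatorname{Cov}(m,b)\le-1,\qquad
D_\eta/\Phi=p-\pi+\mathbb E[(m-\pi)y(\lambda-a)].
$$

Integration by parts gives $\mathbb E[(m-\pi)y\lambda]=\mathbb E[m-\pi+ym']=\mathbb E[y(am-1)]$. Hence

$$
D_\eta/\Phi=p-\pi-\mathbb E[y]+\pi\,\mathbb E[ay].
$$

Let $M(y)=\varphi(y)^{-1}\int_y^\infty\varphi$. It is non-increasing because $\varphi$ is log-concave, and $\mathbb E[M]=\mathbb E[y]$. Since $m(p)=p$, Fubini's theorem gives

$$
p-\pi=\mathbb E[-m'M]=\mathbb E[y]-\mathbb E[amM].
$$

Therefore $D_\eta/\Phi=\mathbb E[m]\,\mathbb E[ay]-\mathbb E[amM]$. Three applications of Chebyshev's inequality, the first using (6), give

$$
\mathbb E[amM]\le\mathbb E[am]\,\mathbb E[y]\le\mathbb E[m]\,\mathbb E[a]\,\mathbb E[y]\le\mathbb E[m]\,\mathbb E[ay].
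$$

Thus $D_\eta\ge0>D_r$. The implicit function theorem shows that $r$ is continuously differentiable, with $r'=-D_\eta/D_r\ge0$. ∎

## D Proof of Lemma 4

We keep the notation of Appendix C.

**Step 1: change of variables.** Integrate $V(u)$ by parts in each variable. The boundary terms vanish because $v(p)=0$, $cg(c)=0$ at $c=0$, and the tails decay exponentially. We obtain

$$
V(u)=\int_p^\infty\!\!\int_0^\infty u\,h\,fg\,dc\,d\theta,\qquad hfg=-(vf)'g-f(cg)',\qquad h=\theta a+cb-3.
$$

This integral converges absolutely.

For fixed $y>0$, Lemmas 2 and 3 show that $r(\eta)+\eta y$ increases strictly from $0$ to $\infty$ with $\eta$. Thus $(\eta,y)$ are coordinates on the open domain of integration, with Jacobian $J=y+r'(\eta)\ge y$. Consequently,

$$
V(u)=\int_0^\infty\!\!\int_0^\infty u\,Jh\varphi\,dy\,d\eta. \tag{7}
$$

Fix $\eta$ and define $\Lambda(y)=\Lambda(\eta,y)=-\int_0^yJh\varphi\,dx$.

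**Step 2: $\Lambda(\infty)=0$.** With $c=r(\eta)+\eta y$, we have, for almost every $y$,

$$
Jh\varphi+\frac{\partial}{\partial y}(Jv\varphi)
=f\big[(v-J)g+J(\eta v-c)g'\big]
=\frac{\partial}{\partial\eta}\big[(\eta v-c)fg\big].
$$

The right side integrates over $y$ to $\frac{d}{d\eta}D(r(\eta),\eta)=0$, and $Jv\varphi$ vanishes at $0$ and $\infty$. Hence $\Lambda(y)=\int_y^\infty Jh\varphi$, which decays exponentially. Integrating the inner integral of (7) by parts gives (4).

It remains to prove $\Lambda\ge0$. Since $\theta=\pi+y+r/\eta$ and $c=\eta(y+r/\eta)$,

$$
h=\pi a+(y+r/\eta)\lambda-3. \tag{8}
$$

Let $\bar y=\inf\{y\ge0:\lambda(y)\ge0\}<\infty$, a mode of $\varphi$.

**Step 3: before the mode.** Fix $0<y<\bar y$ and put $\alpha=a(p+y)$. For $x\in[0,y]$ we have $\varphi'\ge0$ and $a\le\alpha$, so (8) gives

$$
-h\varphi\ge(3-\pi\alpha)\varphi+x\varphi'.
$$

Also $(Jx\varphi)'\le2J\varphi+Jx\varphi'$, because $x\le J$. Therefore

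$$
\Lambda(y)\ge J(y)\,y\,\varphi(y)+(1-\pi\alpha)\int_0^yJ\varphi. \tag{9}
$$

If $\alpha\le0$, this is nonnegative.

Suppose $\alpha>0$. Put $\gamma(x)=g(r+\eta x)$ and $\Gamma(x)=\int_0^x\gamma$. Since $\lambda(y)<0$ and $b$ is non-decreasing, $\gamma'\ge\alpha\gamma$ on $[0,y]$. It follows that $\Gamma(x)\le\gamma(x)/\alpha$ there, and that $\Gamma(y)\le y\gamma(y)$.

Since $m$ is non-increasing, its conditional mean on $[0,y]$ is at least its overall mean $\pi$. Integrating by parts,

$$
\pi\int_0^y\varphi\le\int_0^y(1-F(p+x))\gamma(x)\,dx
=(1-F(p+y))\Gamma(y)+\int_0^yf(p+x)\Gamma(x)\,dx.
$$

By (6), $1-F(p+y)\le f(p+y)/\alpha$. The right side is thus at most $\alpha^{-1}\big(y\varphi(y)+\int_0^y\varphi\big)$, so

$$
1-\pi\alpha\ge-\frac{y\varphi(y)}{\int_0^y\varphi}.
$$

As $\int_0^yJ\varphi\le J(y)\int_0^y\varphi$, inequality (9) gives $\Lambda(y)\ge0$.

**Step 4: after the mode.** By continuity and $\Lambda(0)=0$, we have $\Lambda(\bar y)\ge0$. On $(\bar y,\infty)$ the function $\lambda$ is nonnegative and non-decreasing, so $h$ is non-decreasing by (8). Take $y>\bar y$. If $h(y)\le0$, then $\Lambda(y)\ge\Lambda(\bar y)\ge0$. If $h(y)>0$, then $\Lambda(y)=\int_y^\infty Jh\varphi\ge0$. ∎

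## E Proof of Theorem 1

Let $u^*$ be the utility from the rebate menu.

**Step 1: choices when $r$ is non-decreasing.** A customer with $\theta\ge p$ gets $(\theta-p)Q_0\ge0$ from plan $0$. Moving from plan $i-1$ to plan $i$ adds

$$
\Delta_i\big[\eta_i(\theta-p)+r(\eta_i)-c\big].
$$

The bracket is non-increasing in $i$, so it is optimal to take exactly the steps with a nonnegative bracket. Ties have probability zero. Step $i$ adds $\Delta_i(\eta_iv-c)$ to her virtual surplus. Since $\mathbb E[v\mathbf 1\{\theta\ge p\}]=R_0$ and $W(\eta_i)=0$ for $i>n$, we obtain $V(u^*)=\overline R(\mathcal A)$.

**Step 2: tame densities.** By Lemma 3, Step 1 applies. A customer on ray $\eta$ with $y>0$ takes exactly the steps with $\eta_i\ge\eta$. Her plan therefore maximizes $Q-\eta K$ over $\operatorname{conv}\mathcal A$, and this maximum is the slope of $u^*$ along the ray.

The utility $u$ of any other mechanism is a supremum of affine functions whose slopes along the ray are no larger. Hence $u-u^*$ is non-increasing along every ray. Lemma 4 gives $V(u)\le V(u^*)=\overline R(\mathcal A)$.

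**Step 3: general densities.** Choose $p<\zeta_k<\zeta$ with $\zeta_k\uparrow\zeta$. Let $f_k=f$ up to $\zeta_k$, and put

$$
f_k(\theta)=f(\zeta_k)e^{-(\theta-\zeta_k)/m(\zeta_k)}\qquad\text{for }\theta>\zeta_k.
$$

This is a density. It is log-concave because $-f'/f\le1/m$ at $\zeta_k$. Its inverse hazard rate $m(\min\{\theta,\zeta_k\})$ is convex on $[p,\infty)$, and its Myerson price is $p$.

Beyond $\zeta_k$, both $f_k$ and $f$ have mass $1-F(\zeta_k)$. Both $v_kf_k$ and $vf$ are nonnegative there, with integral $\zeta_k(1-F(\zeta_k))\to0$. Thus $f_k\to f$ and $v_kf_k\to vf$ in $L^1$.

Let $g_k(c)$ be proportional to $\sup_x g(x)e^{-k|c-x|}$ on $[0,\infty)$. Its logarithm is concave and $k$-Lipschitz. Before normalization, it converges to $g$ almost everywhere and, for large $k$, obeys any fixed exponential upper bound that $g$ obeys. Dominated convergence gives $\int(1+c)|g_k-g|\to0$.

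The pairs $(f_k,g_k)$ are tame and satisfy Assumption 1. The convergences above imply $V_k(u)\to V(u)$ for every Lipschitz $u$, and $W_k(\eta,r)\to W(\eta,r)$ uniformly in $r$. Passing to the limit in Step 2 gives $V(u)\le\overline R(\mathcal A)$. With Lemma 1, this proves (i).

For $\eta>\eta_{\min}$, every limit point of $r_k(\eta)\in[0,\eta p]$ maximizes $W(\eta,\cdot)$. By uniqueness, $r_k(\eta)\to r(\eta)$. So $r$ is non-decreasing, and Step 1 applies to $(f,g)$.

**Step 4: revenue of the menu.** Lemma 2 gives $B_i\le p(Q_i-Q_0)$. All prices are thus nonnegative, and $u^*(0,c)=0$. By (1), the only shortfall from $\overline R(\mathcal A)$ comes from customers with $\theta<p$. If such a customer buys plan $i$, then

$$
(p-\theta)Q_i+cK_i\le B_i. \tag{10}
$$

If no rebate exceeds $c_{\min}$, then $B_i\le cK_i$, so (10) is impossible. This proves (ii). The two sufficient conditions follow from Lemma 2, noting that constant $m$ gives $r=0$.

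For (iii), put

$$
\kappa=\sup_{0<\theta<p}\max\Big\{f(\theta),\ \frac{-v(\theta)f(\theta)}{p-\theta}\Big\}.
$$

This is finite because $f$ is bounded, $0\le-vf\le1$ below $p$, and $vf$ is Lipschitz near $p$ and vanishes there. Inequality (10) implies both $p-\theta\le B_n/Q_0$ and $f(\theta)(-vQ_i+cK_i)\le\kappa B_n$. Integrating over $\theta$, and over $c$ against $g$, bounds the shortfall by $\kappa B_n^2/Q_0$. ∎

## F Proof of Theorem 2

Let $z_j=s_j-s_{j-1}$, and let $s(t)$ be the newest quality at time $t$. For cohort $t$ we have $Q_0=d\,s(t)$. An upgrade at $s_j\in(t,t+d)$ adds $z_j(t+d-s_j)$ to $Q$ and $1$ to $K$.

Enlarge $\mathcal A$ by allowing any subset of these increments to be added to $(Q_0,0)$. The efficient plans of the enlarged set take the increments in decreasing order of size. Every original mechanism remains feasible, so Theorem 1(i) gives

$$
\mathrm{Rev}_t\le dR_0\,s(t)+\sum_{j:\,t<s_j<t+d}W\big(z_j(t+d-s_j)\big). \tag{11}
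$$

Let $s_k$ be the last introduction by time $H$, and put $x=H-s_k+1$. Then

$$
\sum_{t=s_1}^H(t-s(t))=\sum_{j=2}^k\frac{z_j(z_j-1)}2+\frac{x(x-1)}2.
$$

Now sum (11) over $t\le H$. Each introduction $2\le j\le k$ contributes at most $\sum_{\ell=1}^{d-1}W(z_j\ell)$. Introductions in $(H,H+d)$ have intervals totalling at most $x+d$, so together they contribute at most $d^2R_0(x+d)$. Hence

$$
\Pi_H\le\sum_{j=2}^kz_jG(z_j)-\frac{dR_0\,x(x-1)}2+d^2R_0(x+d).
$$

The first sum is at most $G(T^*)(H-x+1-s_1)$. Thus $\Pi_H-G(T^*)H$ is bounded above by a fixed strictly concave quadratic in $x$, and therefore by a constant. This proves the upper bound.

Under the periodic schedule, each cohort's increments $T^*\ell$ decrease strictly over its life. The efficient plans of the enlarged set are therefore allowed by Assumption 2, and the stated policy implements the rebate menu. Older classes at list prices are never strictly preferred to both plan $0$ and opting out.

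By Theorem 1(iii), the policy attains (11) up to $O(1/t)$. Summing over cohorts gives $\Pi_H=G(T^*)H+O(\log H)$. ∎

## G Distributions Satisfying Assumption 1

The following densities are log-concave, so it suffices to check that $m$ is convex. For uniform and exponential valuations, $m$ is affine.

In general $m(\theta)=\int_0^\infty f(\theta+x)/f(\theta)\,dx$. For a normal distribution truncated at zero, the integrand is exponential in $\theta$. For a gamma distribution with shape $k\ge1$, it is proportional to $(1+x/\theta)^{k-1}$. Both are convex in $\theta$.

For a beta distribution with parameters $\alpha,\beta\ge1$,

$$
m(\theta)=(1-\theta)\int_0^1(1-x+x/\theta)^{\alpha-1}(1-x)^{\beta-1}\,dx.
$$

This is a product of two nonnegative, non-increasing, convex functions, and is therefore convex. ∎
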